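# A Sharp Threshold for Malliavin Regularity in the Weak Formulation of Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quadratic backward equation of the weak formulation of a mean-field game. The vector fields are smooth and bounded, the terminal value $\xi$ is bounded, and the driver has natural growth and a Hessian in $z$ between $\kappa_-I$ and $\kappa_+I$, with $\kappa_->0$. For $1<p<\infty$, we prove that $\xi\in\mathbb D^{1,p}$ implies $(Y,Z)\in\mathbb L^{1,p}$ throughout this class if and only if $p\ge\kappa_+/\kappa_-$. For smaller $p$ we compute a critical oscillation of $\xi$: the implication holds below it and can fail above it. The same threshold governs the moments of the Girsanov density and Sobolev regularity in the initial point. For $p=2$ and $\kappa_+>2\kappa_-$, failure occurs for a Hörmander system in $\mathbb R^3$.

## 1. Introduction

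### 1.1. Mean-field games

In the weak formulation of a mean-field game, an agent acts on the law of a fixed state process [5, Section 3.3]. Let $W$ be the canonical $m$-dimensional Brownian motion on $[0,T]$, with Wiener measure $P$ and augmented filtration $(\mathcal F_t)$. The state $X=X^x$ solves the Stratonovich equation
$$dX_t=\sigma(X_t)\circ dW_t,\qquad X_0=x\in\mathbb R^d,$$
where $\sigma=[\sigma_1,\dots,\sigma_m]$ may be degenerate. We write $\alpha*W=\int_0^\cdot\alpha\cdot dW$, and $\mathcal E$ for the stochastic exponential. Given a continuous curve $(\mu_t)$ in the Wasserstein space $(\mathcal P_2(\mathbb R^d),W_2)$, the agent minimizes
$$\mathbb E\Big[\mathcal E(\alpha*W)_T\Big(\int_0^TL(X_s,\alpha_s,\mu_s)\,ds+g(X_T,\mu_T)\Big)\Big].$$
The curve is an equilibrium if it is the flow of marginals of $X$ under the optimal measure.

This problem leads to a backward stochastic differential equation (BSDE)
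$$Y_t=\xi+\int_t^TF(X_s,Z_s,\mu_s)\,ds-\int_t^TZ_s\cdot dW_s.\tag{1}$$
To its solution we attach
$$\theta_t=\nabla_zF(X_t,Z_t,\mu_t),\qquad M=\mathcal E(\theta*W),\qquad Q=M_TP.$$

Two cases are of interest.

* In the fully coupled game, $(\mu_t)$ is an equilibrium, $F=L^*=\sup_a(a\cdot z-L)$ and $\xi=-g(X_T,\mu_T)$. Then $-Y$ is the value process and $\theta$ is the optimal control.
* In the non-fully coupled system of Sánchez Morgado and Sierra [18], $\mu_t=\mathcal L(X_t)$ is the law under $P$, $\xi=g(X_T,\mu_T)$ and $F=L(x,\hat\alpha(x,z,\mu),\mu)$. Here $\hat\alpha$ is the maximizer in the definition of $L^*$.

The two drivers agree when $L$ is a quadratic form in $a$.

### 1.2. Formulation of the problem and connection with earlier work

It is proved in [18] that $(Y,Z)$ belongs to the Malliavin space $\mathbb L^{1,2}$ when $g\in C_b^{1,1}$. For regular Lipschitz drivers and bounded $\xi$, that conclusion needs only $\xi\in\mathbb D^{1,2}$ [8]. The hypotheses of [18] also contain an unusual third-order condition on $L$, their Assumption 3(1), which makes $F$ uniformly convex in $z$ with bounded Hessian. This suggests a question.

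*For a uniformly convex quadratic driver, does the solution inherit the Malliavin regularity of a bounded terminal value, with the same exponent?*

The differentiability theory of [1, 7] rests on a reverse Hölder inequality for $M$, whose exponent is obtained from the BMO norm of $\theta*W$ and deteriorates as that norm grows. The version used in [18] assumes $\xi\in\mathbb D^{1,k}$ for every $k$. Another approach is given in [15]. The closest work we know is that of Geiss and Ylinen [11, Theorem 1.3]. Without convexity, they prove $L^p$ decoupling estimates with no loss of exponent, for $p\ge2$ above a threshold that depends on the BMO sliceable numbers of the solution $Z$. These are sufficient conditions. We know of no earlier identification of the critical exponent, and of no earlier counterexample.

We show that the answer is decided by the condition number of $D^2_{zz}F$. For $p=2$ it is positive, for bounded terminal values of any size, when this number is at most $2$. For every larger value there is a counterexample.

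The positive result uses a Bellman function, a method familiar from sharp reverse Hölder inequalities for weights [19]. Exponential transforms at the two extreme eigenvalues were used to bound values in utility indifference problems in [10]. The counterexample starts from a finite martingale model, in the spirit of the staircase laminates of [9]. We transfer it to a diffusion by widely separated frequencies, a device going back to Bourgain [3].

Section 2 states the results and Section 3 collects known facts. Section 4 contains the main lemmas, and Section 5 proves the theorems.

## 2. Statement of results

**Assumption 1.** The vector fields $\sigma_1,\dots,\sigma_m$ are smooth and bounded, with bounded derivatives of all orders.

**Assumption 2.** For each $\mu$, the functions $F$ and $\nabla_zF$ are $C^1$ in $(x,z)$, and the following hold.

1. $|F(x,0,\mu)|+|\nabla_zF(x,0,\mu)|\le C$ and $|D^2_{xz}F(x,z,\mu)|\le C(1+|z|)$.
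2. $|F(x,z,\mu)-F(x',z,\mu')|\le C(1+|z|^2)\big(|x-x'|+W_2(\mu,\mu')\big)$.
3. There are a compact set $\Lambda\subset\{(\kappa_-,\kappa_+):0<\kappa_-\le\kappa_+\}$ and a uniformly continuous map $(\kappa_-,\kappa_+):\mathbb R^d\times\mathcal P_2(\mathbb R^d)\to\Lambda$ such that
$$\kappa_-(x,\mu)I\le D^2_{zz}F(x,z,\mu)\le\kappa_+(x,\mu)I.$$

Throughout, $1<p<\infty$, $q=p/(p-1)$ and $\operatorname{osc}\xi=\operatorname{ess\,sup}\xi-\operatorname{ess\,inf}\xi$. For a pair $\kappa=(\kappa_-,\kappa_+)$ we put $K=\kappa_+/\kappa_-$ and
$$\omega_p(\kappa)=\begin{cases}\dfrac1{\kappa_+}\log\dfrac{p(pK-1)}{K-p}+\dfrac1{\kappa_-}\log\dfrac{pK-1}{p(K-p)},&p<K,\\[2mm]+\infty,&p\ge K.\end{cases}\tag{2}$$
Both logarithms are positive, and both tend to infinity as $K\downarrow p$.

We write $\mathbb E_\tau$ for conditional expectation given $\mathcal F_\tau$. We say that $M$ satisfies $(R_k)$ if $\mathbb E_\tau[(M_T/M_\tau)^k]\le C$ for all stopping times $\tau\le T$. The spaces $\mathbb D^{1,p}$ and $\mathbb L^{1,p}$ are recalled in Section 3.1.

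**Theorem 1.** *Let Assumptions 1 and 2 hold and let $0<\omega<\inf_{\kappa\in\Lambda}\omega_p(\kappa)$. Let $(Y,Z)$ solve (1), where $\xi$ is $\mathcal F_T$-measurable and $\operatorname{osc}\xi\le\omega$.*

1. *$M$ satisfies $(R_{\bar q})$ for some $\bar q>q$.*
2. *If $\xi\in\mathbb D^{1,p}$, then $Y_t\in\mathbb D^{1,p}$ for every $t$, $(Y,Z)\in\mathbb L^{1,p}$, and*
$$\sup_t\|Y_t\|_{1,p}+\|Z\|_{\mathbb L^{1,p}}\le C(1+\|\xi\|_{1,p}).$$
3. *Let $\mu_t=\mathcal L(X_t^x)$ and $\xi=g(X_T^x,\mu_T)$, where $g$ is Borel and $\sup g-\inf g\le\omega$. Suppose that $g(x,\mu)=g_0(x)+g_1(x,\mu)$, with $g_0\in W^{1,p}(\mathbb R^d)$ and $g_1$ Lipschitz. Then $x\mapsto Y_0^x$ belongs to $W^{1,p}_{\rm loc}(\mathbb R^d)$.*

*In (1) and (2), $\bar q$ and the constants depend only on $p,\omega,T,\sigma,F$ and the modulus of continuity of $(\mu_t)$.*

To show sharpness we use the quadratic cost and driver
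$$L(a)=\frac{a_1^2}{2\kappa_+}+\sum_{j=2}^m\frac{a_j^2}{2\kappa_-},\qquad F(z)=\frac{\kappa_+}2z_1^2+\frac{\kappa_-}2\sum_{j=2}^mz_j^2.\tag{3}$$

**Theorem 2.** *Let $1<p<K$, $\omega>\omega_p(\kappa)$ and $T>0$. Consider (1) with the driver (3) and $\xi=g(X_T)$.*

1. *Let $d=m=2$ and $X=W$. Then $\|M_T\|_{L^q}$ is unbounded as $g$ ranges over $C_c^\infty(\mathbb R^2;[0,\omega])$.*
2. *Let $d=m>\max(p,2)$, $X_0=2e_3$, and*
$$\sigma_1=\partial_1,\qquad\sigma_2=\partial_2,\qquad\sigma_j=\sin(x_1)\,\partial_j\quad(3\le j\le d).$$
*There is a compactly supported Borel function $g\in W^{1,p}(\mathbb R^d;[0,\omega])$ such that $\xi\in\mathbb D^{1,p}$, but $\sup_t\|Y_t\|_{1,p}=\infty$ and $Z\notin\mathbb L^{1,p}$.*
3. *Let $m=2$, $d>p+2$, $\sigma_1=\partial_1$ and $\sigma_2=\partial_2$. There is a compactly supported Borel function $g\in W^{1,p}(\mathbb R^d;[0,\omega])$ such that $x\mapsto Y_0^x$ is not in $W^{1,p}_{\rm loc}(\mathbb R^d)$.*

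**Remark 1.** The fields in Theorem 2(2) satisfy Hörmander's condition. For $d=3$ and $F=\frac12(3z_1^2+z_2^2+z_3^2)$ we have $\omega_2=\frac13\log10+\log\frac52<2$. Thus $\mathbb L^{1,2}$ regularity fails for some $g\in W^{1,2}(\mathbb R^3)$ with $0\le g\le2$ and $g(X_T)\in\mathbb D^{1,2}$.

**Remark 2.** If $L$ satisfies Assumption 2 in the variable $a$, then $L^*$ satisfies it with $\kappa_\pm$ replaced by $1/\kappa_\mp$, so $K$ is unchanged. Parts (1) and (2) of Theorem 1 therefore apply to every equilibrium of the fully coupled game, without monotonicity.

Only the pointwise condition number matters. Consider the model cost $L=f(x,\mu)|a|^2$ of [18], with $f$ Lipschitz, $C^1$ in $x$, and between two positive constants. Here $\kappa_-=\kappa_+=1/(2f)$, so Theorem 1 holds for all $p>1$ and all $\omega$.

## 3. Review

### 3.1. Malliavin calculus and Sobolev functions

Let $H=L^2([0,T];\mathbb R^m)$. Norms in $H$ and in its tensor products are written $\|\cdot\|$. The space $\mathbb D^{1,p}$ has norm $\|\Phi\|_{1,p}=(\mathbb E|\Phi|^p+\mathbb E\|D\Phi\|^p)^{1/p}$, taken to be infinite outside the space. The class $\mathcal S$ of $C_b^\infty$ functions of finitely many values of $W$ is dense in it. We set $\mathbb L^{1,p}=\mathbb D^{1,p}(L^2[0,T])$, componentwise for vector processes, and $\|V\|_{\mathcal H^p}=\|(\int_0^T|V|^2dt)^{1/2}\|_{L^p}$.

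We use three standard facts, also for Hilbert-valued variables; see [17, Chapter 1] and [15, Lemma 4.1].

* An $L^p$ limit of a bounded sequence in $\mathbb D^{1,p}$ belongs to $\mathbb D^{1,p}$, with the same bound.
* If $\Phi\in\mathbb D^{1,k}$ for some $k>1$, and $\Phi$ and $\|D\Phi\|$ are in $L^p$, then $\Phi\in\mathbb D^{1,p}$.
* $\mathbb E_t$ is a contraction of $\mathbb D^{1,p}$.

On $\mathbb R^d$ or on a ball, a function $u\in L^p$ belongs to $W^{1,p}$ if and only if there is $G\in L^p$, with values in $[0,\infty]$, such that
$$|u(x)-u(x')|\le|x-x'|\,(G(x)+G(x'))\quad\text{for }x\ne x'.\tag{4}$$
This is Hajłasz's characterization [12].

### 3.2. Basic results on SDE

Under Assumption 1, for every finite $k$,
$$\mathbb E\sup_s|X_s^x-X_s^{x'}|^k\le C_k|x-x'|^k,\qquad\mathbb E_u\sup_{s\ge u}|D_uX_s|^k\le C_k.\tag{5}$$
Moreover, for Borel $\varphi\ge0$,
$$\int\mathbb E\,\varphi(X_T^x)\,dx\le C\int\varphi\,dx.\tag{6}$$
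Indeed, let $\mathcal A$ be the generator. For $\varphi\in C_c^\infty$, the function $w_t(x)=\mathbb E\varphi(X_t^x)$ satisfies $\frac d{dt}\int w_t=\int w_t\,\mathcal A^*1$, and $\mathcal A^*1$ is bounded.

### 3.3. Quadratic BSDE

We call a progressively measurable driver $f_t(z)$ *admissible* if it is $C^1$ in $z$, with $|f_t(0)|\le C$ and $|\nabla f_t(z)|\le C(1+|z|)$.

**(B1)** For admissible $f$ and bounded $\xi$, the BSDE has a unique solution with $Y$ bounded, and the comparison principle holds. The BMO norm of $Z*W$ is bounded in terms of $C$, $T$ and $\operatorname{osc}\xi$ [14, 4]. All solutions in this paper are of this kind.

**(B2)** If $\theta*W$ is in BMO, then $\mathcal E(\theta*W)$ is a martingale satisfying $(R_k)$ for some $k>1$. Also $\mathbb E_\tau(\int_\tau^T|\theta|^2ds)^j\le C_j$ for all $j$. The exponent and constants depend only on the BMO norm [13].

**(B3)** For progressively measurable $V$, Fefferman's inequality in the form of [6, Lemma 1.6] gives
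$$\Big\|\int_0^T|\theta||V|\,dt\Big\|_{L^p}\le C_p\|\theta*W\|_{\rm BMO}\|V\|_{\mathcal H^p}.$$

## 4. Preliminary results

### 4.1. Results on BSDE

The first two lemmas are variants of known arguments; compare [4].

**Lemma 1.** *Let $(Y,Z)$ and $(Y',Z')$ have bounded terminal values $\xi,\xi'$ and admissible drivers $f,f'$. If $f$ is convex in $z$ and $Q=\mathcal E(\nabla f(Z)*W)_TP$, then*
$$Y_t-Y_t'\le\mathbb E_t^Q\Big[\xi-\xi'+\int_t^T(f_s-f_s')(Z_s')\,ds\Big].$$

*Proof.* Subtract the equations, use $f(Z)-f(Z')\le\nabla f(Z)\cdot(Z-Z')$, and apply Girsanov's theorem. The stochastic integral is a $Q$-martingale by (B2). ∎

Suppose that $f=f'$ and that both densities satisfy $(R_{k/(k-1)})$. Exchanging the two solutions and using Hölder's inequality gives
$$|Y_t-Y_t'|\le C\big(\mathbb E_t|\xi-\xi'|^k\big)^{1/k}.\tag{7}$$
By (B1) and (B2), this always holds for some finite $k$, uniformly over terminal values with a common bound. By a monotone class argument, the Markov representation $Y_t=u(t,X_t)$ then extends from smooth to bounded Borel terminal functions. Here $u(t,x)$ is the initial value of the solution when $X$ starts from $x$ at time $t$.

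**Lemma 2.** *Let Assumptions 1 and 2 hold and let $\xi\in\mathcal S$. Then $Z$ is bounded, uniformly in $x$ and $(\mu_t)$. Moreover $D_uY_t=\mathbf 1_{u\le t}U_t^u$ and $D_uZ_t=\mathbf 1_{u\le t}V_t^u$, where for $t\in[0,T]$*
$$U_t^u=D_u\xi+\int_t^T(V_s^u\theta_s+h_s^u)\,ds-\int_t^TV_s^u\,dW_s,\qquad h_s^u=\nabla_xF(X_s,Z_s,\mu_s)D_uX_s.\tag{8}$$
*With $u$ regarded as the variable of $H$, both $\sup_t\|U_t\|$ and $\int_0^T\|V_t\|^2dt$ have moments of all orders.*

*Proof.* Let $\rho_n:\mathbb R^m\to\mathbb R^m$ be smooth, bounded and $1$-Lipschitz, with $\rho_n(z)=z$ for $|z|\le n$. The driver $F(x,\rho_n(z),\mu)$ is Lipschitz, and its $x$-gradient is Lipschitz in $z$. By [8, Proposition 5.3], its solution is Malliavin differentiable, the derivative satisfies the analogue of (8), and $Z_t^n=D_tY_t^n$. Thus, for almost every $t$,
$$|Z_t^n|\le\mathbb E_t^{Q_n}\Big[|D_t\xi|+C\sup_{s\ge t}|D_tX_s|\int_t^T(1+|Z_s^n|^2)\,ds\Big].$$
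The truncated drivers are admissible with a common constant. By (B1), (B2), (5) and Hölder's inequality, the right side is bounded independently of $n$. Hence $Z^n=Z$ for large $n$. The moment bounds follow because (8) is linear with bounded $\theta$. ∎

### 4.2. An inequality for convex functions

For $p<K$ define
$$a_1=(q-1)\kappa_-,\qquad a_2=q\kappa_-,\qquad a_3=(q-1)\kappa_+,\qquad a_4=q\kappa_+.$$
Then $a_1<a_2<a_3<a_4$, the middle inequality being equivalent to $p<K$. Put $c_{ij}(\lambda)=(\lambda-a_i)(\lambda-a_j)$ and $\Pi=\max(c_{12},c_{34})$.

**Lemma 3.** *Let $1<p<K$. Let $f\in C^2(\mathbb R^m)$ satisfy $f(0)=0$, $\nabla f(0)=0$ and $\kappa_-I\le D^2f\le\kappa_+I$. Then for all $\lambda\in\mathbb R$ and $z\in\mathbb R^m$,*
$$q(q-1)|\nabla f(z)|^2-2q\lambda\,z\cdot\nabla f(z)+2\lambda f(z)+\lambda^2|z|^2\le\Pi(\lambda)|z|^2.\tag{9}$$
*Furthermore, $\Pi>0$ and $\int_{\mathbb R}d\lambda/\Pi(\lambda)=\omega_p(\kappa)$.*

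*Proof.* Write $f=\frac{\kappa_-}2|z|^2+(\kappa_+-\kappa_-)\psi$, so that $0\le D^2\psi\le I$. By [16, Theorem 2.1.5],
$$\psi(a)\ge\psi(b)+\nabla\psi(b)\cdot(a-b)+\tfrac12|\nabla\psi(a)-\nabla\psi(b)|^2.$$
Let $v=\nabla\psi(z)$. Taking $(a,b)=(z,0)$ and $(0,z)$, we see that the four numbers
$$J_1=|z-v|^2,\quad J_2=|v|^2,\quad J_3=2\psi(z)-|v|^2,\quad J_4=2v\cdot z-|v|^2-2\psi(z)$$
are nonnegative. Direct expansion gives
$$\begin{aligned}|z|^2&=J_1+J_2+J_3+J_4,\\|\nabla f|^2&=\kappa_-^2J_1+\kappa_+^2J_2+\kappa_-\kappa_+(J_3+J_4),\\2z\cdot\nabla f&=2\kappa_-J_1+2\kappa_+J_2+(\kappa_-+\kappa_+)(J_3+J_4),\\2f&=\kappa_-J_1+\kappa_+J_2+\kappa_+J_3+\kappa_-J_4.\end{aligned}$$
The left side of (9) therefore equals $c_{12}J_1+c_{34}J_2+c_{23}J_3+c_{14}J_4$.

Now $c_{23}\le c_{12}$ for $\lambda\ge a_2$, and $c_{23}\le c_{34}$ for $\lambda\le a_3$. Likewise $c_{14}\le c_{12}$ for $\lambda\ge a_1$, and $c_{14}\le c_{34}$ for $\lambda\le a_4$. So all four coefficients are at most $\Pi$, which proves (9).

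The difference $c_{12}-c_{34}$ is affine and increasing. It vanishes at
$$\lambda_0=\frac{q(q-1)(\kappa_-+\kappa_+)}{2q-1}\in(a_2,a_3).$$
Hence $\Pi>0$ and
$$\int_{\mathbb R}\frac{d\lambda}\Pi=\int_{-\infty}^{\lambda_0}\frac{d\lambda}{c_{34}}+\int_{\lambda_0}^\infty\frac{d\lambda}{c_{12}}=\frac1{\kappa_+}\log\frac{a_4-\lambda_0}{a_3-\lambda_0}+\frac1{\kappa_-}\log\frac{\lambda_0-a_1}{\lambda_0-a_2}.$$
The two quotients equal $p$ and $1/p$ times $\frac{a_4-a_1}{a_3-a_2}=\frac{pK-1}{K-p}$, respectively. This gives (2). ∎

### 4.3. Results on the equation in the plane

In this subsection $1<p<K$ and $\omega>\omega_p(\kappa)$. We take $d=m=2$, $X=x+W$ and the driver (3). We write $\kappa_1=\kappa_+$, $\kappa_2=\kappa_-$ and $\mathbb T=\mathbb R/\mathbb Z$, and $B_R$ for the open ball of radius $R$ centered at the origin.

Let $S_t\phi(x)$ be the value $Y_0$ for horizon $t$ and terminal function $\phi$. Then $(S_t)$ is the semigroup of
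$$\partial_tv=\tfrac12\Delta v+F(\nabla v).\tag{10}$$
It is a contraction in the supremum norm. Suppose that $v$ is smooth and bounded with bounded derivatives, and satisfies (10) up to an error bounded by $e(t)$. Then Itô's formula and comparison give
$$\|S_tv(0)-v(t)\|_\infty\le\int_0^te(s)\,ds.\tag{11}$$

A fast oscillation in the direction $x_i$ is averaged with the parameter $\kappa_i$.

**Lemma 4.** *Let $G\in C_b^\infty(\mathbb R^2\times\mathbb T)$ and $i\in\{1,2\}$. Set*
$$G^N(x)=G(x,Nx_i),\qquad\bar G(x)=\kappa_i^{-1}\log\int_{\mathbb T}e^{\kappa_iG(x,\vartheta)}d\vartheta.$$
*Then, for every $\tau>0$, $S_\tau G^N\to S_\tau\bar G$ uniformly as $N\to\infty$.*

*Proof.* The function $w(s,x,\vartheta)=\kappa_i^{-1}\log\big(e^{s\partial_\vartheta^2/2}e^{\kappa_iG}\big)$ solves $w_s=\frac12w_{\vartheta\vartheta}+\frac{\kappa_i}2w_\vartheta^2$. Its derivatives are bounded, and $w-\bar G$, $w_\vartheta$ and $\nabla_xw_\vartheta$ are $O(e^{-s})$.

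Insert $v(t,x)=w(N^2t,x,Nx_i)$ in (10). The terms of order $N^2$ cancel, and the error is
$$\big|\tfrac12\Delta_xw+F(\nabla_xw)+Nw_{x_i\vartheta}+\kappa_iNw_{x_i}w_\vartheta\big|\le C(1+Ne^{-N^2t}).$$
By (11), $\|S_{1/N}G^N-\bar G\|_\infty\le C/N$. Applied to $v\equiv\bar G$, (11) also gives $\|S_{1/N}\bar G-\bar G\|_\infty\le C/N$. Now apply the contraction $S_{\tau-1/N}$. ∎

For a bounded Borel function $G$ on $\mathbb T^{2n}$, define a number $\mathcal R(G)$ by eliminating the variables $\vartheta_{2n},\dots,\vartheta_1$ in this order. The variable $\vartheta_j$ is eliminated by
$$G\longmapsto\kappa_\pm^{-1}\log\int_{\mathbb T}e^{\kappa_\pm G}d\vartheta_j,$$
with $\kappa_+$ for odd $j$ and $\kappa_-$ for even $j$. The map $\mathcal R$ preserves order, and it is $L^1$-continuous on functions with values in $[0,\omega]$.

**Lemma 5.** *For every $A>0$ there are $n$ and smooth functions $0\le G_0\le G_1\le\omega$ on $\mathbb T^{2n}$ such that*
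$$\mathcal R(G_1)-\mathcal R(G_0)>A\|G_1-G_0\|_{L^p}.$$

*Proof.* Let $b$ be the first summand in (2), so that $\omega-b$ exceeds the second. Then
$$\frac{\kappa_+}{1-e^{-\kappa_+b}}+\frac{\kappa_-}{e^{\kappa_-(\omega-b)}-1}<\kappa_-\frac{p(pK-1)+p(K-p)}{p^2-1}=q(\kappa_+-\kappa_-).\tag{12}$$
For $0<s<\omega-b$, define $\pi_\pm\in(0,1)$ by
$$\pi_+e^{\kappa_+(b+s)}+1-\pi_+=e^{\kappa_+b},\qquad\pi_-e^{\kappa_-b}+(1-\pi_-)e^{\kappa_-\omega}=e^{\kappa_-(b+s)}.\tag{13}$$
As $s\downarrow0$, the quantity $-s^{-1}\log(\pi_+\pi_-)$ tends to the left side of (12). We may therefore fix $s$ such that
$$\varrho:=(\pi_+\pi_-)^{1/q}e^{(\kappa_+-\kappa_-)s}>1.$$

Choose arcs $I_j\subset\mathbb T$ of length $\pi_+$ for odd $j$ and $\pi_-$ for even $j$. Set $G_0=b$ on the box $I_*=\prod_jI_j$. Outside the box, find the first $j$ with $\vartheta_j\notin I_j$. Set $G_0=0$ if that index is odd, and $G_0=\omega$ if it is even.

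By (13), as the variables are eliminated, the value on the remaining box passes from $b$ to $b+s$ and back to $b$, $n$ times. The derivative of the new value with respect to the old one is $\pi_-e^{-\kappa_-s}$ at an even step and $\pi_+e^{\kappa_+s}$ at an odd step. Since $|I_*|=(\pi_+\pi_-)^n$,
$$\lim_{\varepsilon\downarrow0}\frac{\mathcal R(G_0+\varepsilon\mathbf 1_{I_*})-\mathcal R(G_0)}{\|\varepsilon\mathbf 1_{I_*}\|_{L^p}}=\varrho^n.$$
Take $\varrho^n>A$, and $G_1=G_0+\varepsilon\mathbf 1_{I_*}$ with $\varepsilon$ small. Finally, convolve $G_0$ and $G_1$ with the same narrow mollifier. ∎

**Proposition 1.** *For all $A,\tau>0$ there are $\phi_0,\phi_1\in C_c^\infty(B_2;[0,\omega])$ such that*
$$\delta:=\inf_{B_1}(S_\tau\phi_1-S_\tau\phi_0)>A\|\phi_1-\phi_0\|_{L^p(\mathbb R^2)}.$$

*Proof.* Fix $\chi\in C_c^\infty(B_2;[0,1])$ equal to $1$ on $B_1$. Take $G_0,G_1$ from Lemma 5 with a constant $A'$, and put
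$$\phi_i(x)=\chi(x)\,G_i(N_1x_1,N_2x_2,N_3x_1,\dots,N_{2n}x_2),\qquad\bar\phi_i(x)=\mathcal R(\chi(x)G_i).$$
Let $N_{2n}\to\infty$, then $N_{2n-1}\to\infty$, and so on. In this iterated limit, Lemma 4 gives $S_\tau\phi_i\to S_\tau\bar\phi_i$ uniformly. Periodic averaging gives $\|\phi_1-\phi_0\|_{L^p}\to\|\chi\|_{L^p}\|G_1-G_0\|_{L^p}$.

We have $\bar\phi_1-\bar\phi_0\ge(\mathcal R(G_1)-\mathcal R(G_0))\mathbf 1_{B_1}$. Let $Q$ and $M$ belong to the terminal function $\bar\phi_0$. By Lemma 1,
$$(S_\tau\bar\phi_1-S_\tau\bar\phi_0)(x)\ge(\mathcal R(G_1)-\mathcal R(G_0))\,Q(x+W_\tau\in B_1).$$
By (B1), $\mathbb E|\log M_\tau|\le C$, with $C$ depending only on $\omega,\kappa,\tau$. Hence $Q(E)\ge e^{-R}(P(E)-C/R)$ for every event $E$ and every $R>0$. It follows that $Q(x+W_\tau\in B_1)\ge c>0$ for $x\in B_1$, with $c$ independent of $A'$. It suffices to choose $A'$ with $cA'>A\|\chi\|_{L^p}$. ∎

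## 5. Proof of results

**Proof of Theorem 1(1).**

*Step 1: removal of the lower-order terms.* Let $(\hat Y,\hat Z)$ solve (1) with terminal value $0$. By Lemma 2, $\beta_t=\nabla_zF(X_t,\hat Z_t,\mu_t)$ is bounded. Set $\hat M=\mathcal E(\beta*W)$, $\hat P=\hat M_TP$ and $\hat W=W-\int_0^\cdot\beta\,dt$. Define
$$f_t(z)=F(X_t,\hat Z_t+z,\mu_t)-F(X_t,\hat Z_t,\mu_t)-\beta_t\cdot z.$$
Then $f_t(0)=0$, $\nabla f_t(0)=0$, and $f_t$ has the same Hessian bounds as $F(X_t,\cdot,\mu_t)$. The differences $\tilde Y=Y-\hat Y$ and $\tilde Z=Z-\hat Z$ satisfy
$$d\tilde Y=-f_t(\tilde Z)\,dt+\tilde Z\cdot d\hat W.$$
Also $M=\hat M\tilde M$, where $\tilde M=\mathcal E(\nabla f(\tilde Z)*\hat W)$. By comparison, $\tilde Y$ stays between the essential bounds of $\xi$, and hence in a closed interval $J$ of length $\omega$.

*Step 2: a supermartingale.* Suppose that between two stopping times $\tau\le\tau'$ the Hessian of $f_t$ is bounded by a constant pair $\kappa'$. Let $p'$ satisfy
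$$1<p'<K',\qquad\omega<\omega_{p'}(\kappa'),\tag{14}$$
and let $q'$ be its conjugate exponent. Use Lemma 3 with these parameters.

A maximal solution of $\dot\lambda=\Pi(\lambda)$ lives on an open interval of length $\int d\lambda/\Pi>\omega$. After a translation it is defined on $J$. Put $\varphi(y)=\exp(-\int_{\min J}^y\lambda)$, so that $\dot\varphi=-\lambda\varphi$ and $\ddot\varphi=(\lambda^2-\Pi(\lambda))\varphi$. By Itô's formula, the $\hat P$-drift of $\tilde M^{q'}\varphi(\tilde Y)$ is
$$\tfrac12\tilde M^{q'}\varphi\,\Big[q'(q'-1)|\nabla f|^2-2q'\lambda\,\tilde Z\cdot\nabla f+2\lambda f+(\lambda^2-\Pi(\lambda))|\tilde Z|^2\Big].$$
It is nonpositive on $[\tau,\tau']$ by (9). A nonnegative local supermartingale is a supermartingale, so
$$\hat{\mathbb E}_\tau\big[(\tilde M_{\tau'}/\tilde M_\tau)^{q'}\big]\le\max_J\varphi\big/\min_J\varphi.\tag{15}$$

*Step 3: localization.* For each $\kappa\in\Lambda$ there are $p'<p$ and a pair $\kappa'$ satisfying (14), with $0<\kappa'_-<\kappa_-$ and $\kappa'_+>\kappa_+$. If $p<K$, this follows from the continuity of (2). If $p\ge K$, first widen the pair so that $K'$ is slightly larger than $p$, and then decrease $p$ slightly.

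By compactness, finitely many such pairs suffice for all of $\Lambda$. Let $q_0>q$ be the smallest of the corresponding exponents $q'$. By uniform continuity there is $\rho>0$ with the following property. For each $(t,x)$, one of these pairs, chosen measurably, bounds $D^2_{zz}F(y,\cdot,\mu_s)$ whenever $|s-t|\le\rho$ and $|y-x|\le\rho$.

Given a stopping time $\tau$, put $\tau_0=\tau$ and
$$\tau_{j+1}=\inf\{s>\tau_j:|X_s-X_{\tau_j}|\ge\rho\}\wedge(\tau_j+\rho)\wedge T.$$
By (15), Jensen's inequality and iteration, $\hat{\mathbb E}_\tau[(\tilde M_{\tau_j}/\tilde M_\tau)^{q_0}]\le C_0^j$.

Under $\hat P$ the coefficients of $X$ are bounded. So for every $\varepsilon>0$ there is $\nu>0$ such that
$$\hat{\mathbb E}_{\tau_j}\big[e^{-\nu(\tau_{j+1}-\tau_j)}\mathbf 1_{\tau_{j+1}<T}\big]\le\varepsilon.$$
Consequently $\hat P(\tau_j<T\mid\mathcal F_\tau)\le e^{\nu T}\varepsilon^j$. Fix $q_1\in(q,q_0)$ and decompose according to the first $j$ with $\tau_j=T$. Hölder's inequality gives
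$$\hat{\mathbb E}_\tau\big[(\tilde M_T/\tilde M_\tau)^{q_1}\big]\le1+\sum_{j\ge1}C_0^{jq_1/q_0}\big(e^{\nu T}\varepsilon^{j-1}\big)^{1-q_1/q_0},$$
which is finite for small $\varepsilon$. Since $\beta$ is bounded, $\hat M_T/\hat M_\tau$ has bounded conditional moments of every order. For $q<\bar q<q_1$ we conclude that
$$\mathbb E_\tau\big[(M_T/M_\tau)^{\bar q}\big]=\hat{\mathbb E}_\tau\big[(\hat M_T/\hat M_\tau)^{\bar q-1}(\tilde M_T/\tilde M_\tau)^{\bar q}\big]\le C.\qquad∎$$

**Proof of Theorem 1(2).** Fix $\omega'$ with $\omega<\omega'<\inf_\Lambda\omega_p$. Take $\bar q$ from part (1) for $\omega'$, and let $\bar p<p$ be its conjugate exponent.

First let $\xi\in\mathcal S$ with $\operatorname{osc}\xi\le\omega'$. In the notation of Lemma 2, put $\zeta=\|D\xi\|+\int_0^T\|h_s\|\,ds$. By (5), (B1) and (B2), $\|\zeta\|_{L^p}\le\|\xi\|_{1,p}+C$. Equation (8) and $(R_{\bar q})$ give
$$\|U_t\|\le\mathbb E_t^Q\zeta\le C(\mathbb E_t\zeta^{\bar p})^{1/\bar p}.$$
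By Doob's inequality, $U^*=\sup_t\|U_t\|$ satisfies $\|U^*\|_{L^p}\le C\|\zeta\|_{L^p}$.

Itô's formula for $\|U\|^2$ yields
$$\int_0^T\|V\|^2dt\le\zeta^2+2U^*\Big(\zeta+\int_0^T|\theta|\,\|V\|\,dt\Big)+2\Big|\int_0^T\langle U,V\,dW\rangle\Big|.$$
Take the $L^{p/2}$ quasi-norm, and use (B3) and the Burkholder–Davis–Gundy inequality. We obtain
$$\|V\|_{\mathcal H^p}^2\le C\|\zeta\|_{L^p}^2+C\|\zeta\|_{L^p}\|V\|_{\mathcal H^p}.$$
The left side is finite by Lemma 2, so $\|V\|_{\mathcal H^p}\le C\|\zeta\|_{L^p}$. This proves the estimate for such $\xi$.

For general $\xi$, choose $\xi_n'\in\mathcal S$ converging to $\xi$ in $\mathbb D^{1,p}$. Choose $\chi\in C_b^\infty(\mathbb R)$ with $|\chi'|\le1$, equal to the identity on the essential range of $\xi$, and with range of length at most $\omega'$. Then $\xi_n=\chi(\xi_n')$ belongs to $\mathcal S$, $\xi_n\to\xi$ in $L^p$, and $\limsup\|\xi_n\|_{1,p}\le\|\xi\|_{1,p}$.

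By (7) with $k=\bar p$ and Doob's inequality, $\sup_t|Y_t^n-Y_t|\to0$ in $L^p$. By boundedness it converges in every $L^k$. Itô's formula gives
$$\|Z^n-Z\|_{\mathcal H^2}^2\le\mathbb E|\xi_n-\xi|^2+C\,\mathbb E\Big[\sup_t|Y_t^n-Y_t|\int_0^T(1+|Z^n|^2+|Z|^2)\,dt\Big]\to0.$$
By (B2), $(Z^n)$ is bounded in every $\mathcal H^k$, so $Z^n\to Z$ in $\mathcal H^p$ too. The closure property in Section 3.1 finishes the proof. ∎

**Proof of Theorem 1(3).** The curves $\mu_t^x=\mathcal L(X_t^x)$ have a common modulus of continuity. By part (1), $\|M_T^x\|_{L^{\bar q}}\le C$ for all $x$. By (5), $W_2(\mu_t^x,\mu_t^{x'})\le C|x-x'|$.

Let $G$ be a Borel function for which $g_0$ satisfies (4), and put $\Xi=|x-x'|+\sup_s|X_s^x-X_s^{x'}|$. Lemma 1 gives
$$Y_0^x-Y_0^{x'}\le C\,\mathbb E\Big[M_T^x\,\Xi\,\Big(1+G(X_T^x)+G(X_T^{x'})+\int_0^T|Z^{x'}|^2dt\Big)\Big].$$
Since $1/\bar q+1/p<1$, we may apply Hölder's inequality with three exponents, using (5) for $\Xi$. By symmetry, $x\mapsto Y_0^x$ satisfies (4) with the function $C(1+\|G(X_T^x)\|_{L^p(P)})$. This function belongs to $L^p_{\rm loc}(dx)$ by (6). ∎

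**Proof of Theorem 2.**

*Part (1).* Apply Proposition 1 with $\tau=T$, and let $M$ belong to $g=\phi_1$. By Lemma 1,
$$A\|\phi_1-\phi_0\|_{L^p}<\mathbb E\big[M_T(\phi_1-\phi_0)(W_T)\big]\le(2\pi T)^{-1/p}\|M_T\|_{L^q}\|\phi_1-\phi_0\|_{L^p}.$$
Since $A$ is arbitrary, the claim follows.

*A common construction for (2) and (3).* We let the terminal cost alternate rapidly between $\phi_0$ and $\phi_1$ in a direction where there is little or no noise. Put $n=d-2$, write points as $(x,y)\in\mathbb R^2\times\mathbb R^n$, and let $e$ be the first basis vector of $\mathbb R^n$. Fix $\eta\in C_c^\infty(B_2;[0,1])$ on $\mathbb R^n$, equal to $1$ on $B_1$. Fix a smooth $2$-periodic function $\psi:\mathbb R\to[0,1]$ equal to $i$ on $[i-\frac14,i+\frac14]$ for $i=0,1$.

For each $k\ge1$, take $\phi_0,\phi_1,\delta$ from Proposition 1 with $A=4^k$. We use $\tau=1$ for part (2) and $\tau=T$ for part (3). Let $r,\ell,\varepsilon\in(0,1]$ be parameters, depending on $k$, such that
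$$r^2\ell^n(\delta/\varepsilon)^p=2^{kp},\qquad\varepsilon\le\ell/4.\tag{16}$$
Define
$$g_k(x,y)=\eta(y/\ell)\big[(1-\psi(y_1/\varepsilon))\,\phi_0(x/r)+\psi(y_1/\varepsilon)\,\phi_1(x/r)\big].$$
This function is smooth and takes values in $[0,\omega]$. Below, $c$ and $C$ do not depend on $k$, and $C_k$ does not depend on $r,\ell,\varepsilon$. Differentiating and using (16),
$$\begin{aligned}\|g_k\|_{W^{1,p}}^p&\le r^2\ell^n\big[C\varepsilon^{-p}\|\phi_1-\phi_0\|_{L^p}^p+C_k(r^{-p}+\ell^{-p})\big]\\&\le C2^{-kp}+C_k\big[(\varepsilon/r)^p+(\varepsilon/\ell)^p\big].\end{aligned}$$
Thus, once $\varepsilon/r$ and $\varepsilon/\ell$ are small enough,
$$\|g_k\|_{W^{1,p}}\le C2^{-k}.\tag{17}$$
The set
$$E_k=\{(x,y):|x|<r,\ |y|<\ell/2,\ \operatorname{dist}(y_1/\varepsilon,2\mathbb Z)<1/8\}$$
has measure at least $cr^2\ell^n$. If a function $v$ satisfies $v(x,y+\varepsilon e)-v(x,y)\ge\delta/2$ on a translate $E_k'$ of $E_k$, then (16) gives
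$$\varepsilon^{-p}\int_{E_k'}|v(x,y+\varepsilon e)-v(x,y)|^p\,dx\,dy\ge c\,2^{kp}.\tag{18}$$

*Part (3).* Take $r=1$, so that $\varepsilon=2^{-k}\delta\ell^{n/p}$. Since $n>p$, we have $\varepsilon/\ell\to0$ as $\ell\to0$. Choose $\ell<2^{-k-3}$ so small that (16) and (17) hold, and set
$$g(x,y)=\sum_kg_k(x,y-2^{-k}e).$$
The summands are supported on disjoint sets of $y$, so $g\in W^{1,p}(\mathbb R^d;[0,\omega])$. The coordinate $y$ does not move, and hence $Y_0^{(x,y)}=S_T[g(\cdot,y)](x)$. This function satisfies (18) for every $k$, with $E_k'=E_k+(0,2^{-k}e)$. These sets lie in a fixed ball. The difference quotients are therefore unbounded in $L^p$ of that ball, which proves (3).

*Part (2), choice of parameters.* Since $n\ge1$ and $p-n<2$, we can choose $\gamma<2$, slightly larger than $\max(1,2/p)$, such that $\gamma(p-n)<2$. Put $\varepsilon=r^\gamma$. Then (16) gives $\ell=C_kr^{(\gamma p-2)/n}$, and as $r\to0$,
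$$\ell\to0,\qquad\varepsilon/r\to0,\qquad\varepsilon/\ell\to0,\qquad r^2/\varepsilon\to0.$$
We take $r<2^{-k-3}$ so small that $r^2<T/2$, $\ell<1/2$, and (16) and (17) hold. One more smallness condition is imposed below. With $\bar x_k=(0,2^{-k})$, set
$$g(x,y)=\sum_kg_k(x-\bar x_k,y).$$
The summands are supported in the disjoint strips $|x_2-2^{-k}|<2^{-k-2}$. So $g\in W^{1,p}(\mathbb R^d;[0,\omega])$, and $g$ vanishes outside $B_1\times B_1$.

Write $X=(X',X'')$ and $W=(W',W'')$ according to the splitting $\mathbb R^2\times\mathbb R^n$. Then
$$X'=W',\qquad X_t''=2e+\int_0^t\sin W_s^1\,dW_s''.$$
Given $W'$, the vector $X_t''$ is Gaussian with mean $2e$ and covariance $\Sigma_tI$, where $\Sigma_t=\int_0^t\sin^2W_s^1\,ds$.

*The terminal value belongs to $\mathbb D^{1,p}$.* All entries of $D_uX_T$ are bounded, except those of $D_u^1X_T''=\int_u^T\cos W_s^1\,dW_s''$. Put $N=(X_T''-2e)/\sqrt{\Sigma_T}$. Given $W'$, Gaussian regression writes $D_u^1X_T''$ as $c_uN$, with $|c_u|\le\sqrt T$, plus a centered Gaussian process. That process is independent of $N$ and its components have variance at most $T$. Hence
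$$\mathbb E\big[1+\|DX_T\|^p\mid W',X_T''\big]\le C(1+|N|)^p.$$
On $\{|X_T''|\le1\}$ we have $\Sigma_T^{-1/2}\le|N|$. The conditional density of $X_T''$ is there at most $|N|^ne^{-|N|^2/2}$, and its product with $(1+|N|)^p$ is bounded. The density of $W_T'$ is also bounded. By the chain rule,
$$\|\varphi(X_T)\|_{1,p}\le C\|\varphi\|_{W^{1,p}}\quad\text{for }\varphi\in C_c^\infty(B_1\times B_1).$$
Summing (17) gives $\xi\in\mathbb D^{1,p}$.

*The solution near the terminal time.* Write $Y_t=u(t,X_t)$ and $t_k=T-r^2$. Let $(x,y)\in E_k'=E_k+(\bar x_k,0)$ and $i\in\{0,1\}$. Start the diffusion at time $t_k$ from $(x,y+i\varepsilon e)$. Since $|x_1|<r$, we have $\mathbb E|X_T''-X_{t_k}''|^2\le Cr^4$. So, outside an event of probability at most $C(r^4/\varepsilon^2+4^kr^2)$,
$$|X_T''-X_{t_k}''|<\varepsilon/8,\qquad|X_T'-x|<2^{-k-3}.$$
When both inequalities hold, $g(X_T)=\phi_i((X_T'-\bar x_k)/r)$.

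By Brownian scaling, the BSDE with terminal value $\phi_i((X_T'-\bar x_k)/r)$ has initial value $S_1\phi_i((x-\bar x_k)/r)$. Both terminal values lie in $[0,\omega]$. So (7) shows that, for $r$ small enough,
$$\big|u(t_k,x,y+i\varepsilon e)-S_1\phi_i((x-\bar x_k)/r)\big|\le\delta/4.$$
This condition on $r$ does not involve the other summands of $g$. Therefore $v=u(t_k,\cdot)$ satisfies (18), and $E_k'\subset B_1\times B_1$.

*From difference quotients to Malliavin norms.* We claim that, uniformly for $t\in[T/2,T]$ and $0<\varepsilon\le1$,
$$\int_{B_1\times B_1}|u(t,x,y+\varepsilon e)-u(t,x,y)|^p\,dx\,dy\le C\varepsilon^p\|Y_t\|_{1,p}^p.\tag{19}$$
Fix $c_0>0$ such that $\Gamma=\{\Sigma_{T/4}\ge c_0,\ |W_{T/4}'|\le1\}$ has positive probability. Put $\Gamma_t=\Gamma\cap\{|X_t''|\le1\}$. For $0\le a\le1$, let $\Theta_a$ be the transformation that replaces $W^3$ by
$$W^3+a\,\Sigma_t^{-1}\int_0^{\cdot\wedge t}\sin W_s^1\,ds.$$
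It fixes $W'$ and sends $X_t''$ to $X_t''+ae$. Given $W'$, it is a Cameron–Martin shift of norm $a\Sigma_t^{-1/2}$, with density
$$\exp\big(a\,(X_t''-2e)\cdot e/\Sigma_t-a^2/(2\Sigma_t)\big).$$
This density is bounded on $\Gamma\cap\{|X_t''|\le2\}$. Thus $\mathbb E[\mathbf 1_{\Gamma_t}\,\Psi\circ\Theta_a]\le C\,\mathbb E\Psi$ for every $\Psi\ge0$.

For $\Phi\in\mathcal S$, on $\Gamma$ we have $|\Phi\circ\Theta_\varepsilon-\Phi|\le c_0^{-1/2}\int_0^\varepsilon\|D\Phi\|\circ\Theta_a\,da$. Consequently
$$\mathbb E\big[\mathbf 1_{\Gamma_t}|\Phi\circ\Theta_\varepsilon-\Phi|^p\big]\le C\varepsilon^p\|\Phi\|_{1,p}^p,$$
and this extends to $\mathbb D^{1,p}$ by density. On $\Gamma$ we have $c_0\le\Sigma_t\le T$, and $W_t'-W_{T/4}'$ is independent of $\Gamma$. So the measure $P(\Gamma\cap\{X_t\in\cdot\})$ has a density bounded below on $B_1\times B_1$, uniformly in $t\in[T/2,T]$. Taking $\Phi=Y_t$ proves (19). Together, (18) and (19) give
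$$\|Y_{t_k}\|_{1,p}\ge c\,2^k.\tag{20}$$

*The process $Z$.* Suppose that $Z\in\mathbb L^{1,p}$. The variable $\int_t^TF(Z_s)\,ds$ is a continuous quadratic form in $Z\in H$, and $\|Z\|$ has all moments. By the chain rule it belongs to $\mathbb D^{1,p'}$ for $1<p'<p$, and its derivative has norm at most $\int_0^T|\theta_s|\,\|DZ_s\|\,ds$. By (B3), this bound is in $L^p$. So $\int_t^TF(Z_s)\,ds$ is bounded in $\mathbb D^{1,p}$, uniformly in $t$. The same then holds for
$$Y_t=\mathbb E_t\Big[\xi+\int_t^TF(Z_s)\,ds\Big],$$
which contradicts (20). ∎

## 6. Conclusions

Under Assumptions 1 and 2 with constant bounds $\kappa_\pm$, bounded terminal values always pass their $\mathbb D^{1,p}$ regularity, $p>1$, to the solution exactly when $p\ge K$. For $1<p<K$, formula (2) separates the oscillations for which this is guaranteed from those for which it can fail. When $K>1$, the corresponding exponent for the Girsanov density is $K/(K-1)$. This is also the critical exponent for Jacobians of planar $K$-quasiconformal maps [2], although our proofs use no such connection.

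Sharpness refers to the whole class, and a particular choice of vector fields and cost may be more regular. We have not settled the borderline case $\operatorname{osc}\xi=\omega_p(\kappa)<\infty$.
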